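# Time-heterogeneous panels with unknown cross-sectional dependence: sharp limits for inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu (2017) constructs confidence bands for an unrestricted path of slopes in a panel with interactive fixed effects, assuming that errors are independent across the $n$ units. We determine how much of this independence can be given up. Suppose that the factors are strong and known in number, that the errors are stationary and mixing with summable cumulants, and that there are $T\asymp n^\xi$ periods with $2/3<\xi<2$. Let the score of each unit be correlated with those of at most $m$ others, whose identities are unknown. At a single date, a uniformly valid interval as short as the known-variance interval exists if and only if $m=o(\sqrt{T\log T})$. For the entire path, such a band exists if and only if $m=o(\sqrt{T/\log T})$. These limits are caused by time heterogeneity: when the slope is constant, the variance can be estimated for every $m$. The lower bound applies to all procedures. It is attained by a variance estimator that does not use $m$ and improves on the guarantee for covariance thresholding by a factor $\log T$.

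**Key words:** time-varying slopes, interactive fixed effects, cross-sectional dependence, robust standard errors, minimax lower bounds

## 1 Introduction

Common factors seldom remove all the dependence between the units of a panel. In a regression of stock returns on dividend yields, for example, firms that share suppliers or lenders may respond alike, and the researcher rarely has a list of these links. If the slope is constant, no list is needed. One estimates the slope at every date and reads the sampling variance off the dispersion of the estimates (Fama and MacBeth, 1973; see also Driscoll and Kraay, 1998). This device is lost when the slope can change freely, because the dispersion may then be genuine time variation.

Zhu (2017) studies the model

$$y_{i,t}=x_{i,t}'\beta_t+F_{\alpha,t}'L_{\alpha,i}+u_{i,t},\qquad x_{i,t}=F_{Q,t}'L_{Q,i}+v_{i,t},\tag{1.1}$$

with no restriction on $\beta_1,\dots,\beta_T\in\mathbb R^k$, and obtains asymptotically exact bands for the slope path. His Assumption 1(v) makes the errors independent across $i$. We ask how far that assumption can be weakened.

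We let the score of each unit be correlated with those of at most $m$ unknown others. We maintain strong factors of known number, stationary and weakly dependent errors, and $T\asymp n^\xi$ with $2/3<\xi<2$. This range contains Zhu's range $6/7<\xi<2$. Consider a band for one coefficient at $N$ dates, where $N=1$ or $N\to\infty$. Our main result is that a uniformly valid band as narrow as the known-variance band exists if and only if

$$\frac{m\,\log(2N)}{\sqrt{T\log T}}\to0.\tag{1.2}$$

For necessity, we construct networks that alter the sampling variance while their effect on the data is hidden by time variation in the slope. For sufficiency, we keep Zhu's estimator and replace its critical value. The new variance estimator weights each pair of units by an oscillating function of their sample covariance in a separate part of the sample. It can be consistent even when every nonzero covariance is much smaller than its own standard error.

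### Related literature

Bai and Ng (2006) estimate the variance of a cross-sectional average under stationarity across units. When no ordering is available, the leading method is to threshold a covariance matrix, as in Gagliardini et al. (2016), Gonçalves and Perron (2020) and Bai et al. (2024). The operator-norm guarantee for thresholding is $m\sqrt{\log n/T}$ (Bickel and Levina, 2008), with an additional $m/\sqrt n$ when factors are estimated (Fan et al., 2013). Our bound is $m/\sqrt{T\log T}$ plus a polynomially small term that does not involve $m$.

Leung (2022) gives tests that are robust to unknown weak dependence at a cost in power. Kojevnikov and Song (2023) prove impossibility results for a single cross section with large clusters. Kaddoura (2026) characterizes which exclusions between given groups of units identify unit-specific slopes. We know of no earlier result that determines how many periods are needed to compensate for an unknown dependence pattern when slopes are period-specific.

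Our methods borrow from the estimation of a null distribution in multiple testing (Cai and Jin, 2010). The closest work is Kotekal and Gao (2025), who treat independent Gaussian observations of which a fraction have shifted means. Their rate predicts ours if sample covariances are regarded as such observations. Here they are dependent, non-Gaussian and computed from estimated scores. Our weight function adapts that of Jin (2008). The use of priors with matching moments follows Lepski et al. (1999) and Cai and Low (2011).

### Organization of the paper and notations

Section 2 states the assumptions, Section 3 gives the main results and Section 4 treats tests of time variation. All proofs are in the appendix.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $\mathbf 1$ for the $n$-vector of ones and $\Phi$ for the standard normal distribution function. Dropping the index $i$ stacks units, as in $u_t$, $X_t$ and $Y_t$. Constants $c,C$ may change between lines, and "wpa1" means with probability approaching one.

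## 2 Model Setup and Assumptions

The parameter of interest is $\theta_t=\iota'\beta_t$, where $\iota$ is the first coordinate vector and $k$ is fixed. Slopes, factors and loadings are treated as nonrandom. Let $e_{i,t}=(v_{i,t}',u_{i,t})'$ and define

$$\Sigma=n^{-1}\sum_i\mathbb Ev_{i,t}v_{i,t}',\qquad g_{i,t}=\iota'\Sigma^{-1}v_{i,t}u_{i,t},\qquad \Omega=\mathbb Eg_tg_t',\qquad \sigma^2=n^{-1}\mathbf 1'\Omega\mathbf 1.$$

We call $g_{i,t}$ the score. Zhu's estimator of $\theta_t$ has asymptotic variance $\sigma^2/n$, whereas his bootstrap uses only the diagonal of $\Omega$. Let $\mathcal I_1$ and $\mathcal I_2$ be the first and the last $T_1=\lfloor T/3\rfloor$ dates.

**Definition 2.1.** A family of random variables $(X_x)$ has *summable cumulants* with constant $C$ if, for all $p\ge2$,

$$\sup_{x_1}\sum_{x_2,\dots,x_p}|\mathrm{cum}(X_{x_1},\dots,X_{x_p})|\le(Cp^C)^p.$$

**Assumption 1.** *For a fixed constant $C_0$, the following hold.*

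*(i) $T\asymp n^\xi$ with $\xi\in(2/3,2)$.*

*(ii) The numbers of factors $r_Q,r_\alpha\le C_0$ are known. Entries of factors and loadings are at most $(\log n)^{C_0}$ in absolute value. For $j\in\{Q,\alpha\}$ and $\mathcal I\in\{\mathcal I_1,\mathcal I_2,\{1,\dots,T\}\}$, the eigenvalues of $n^{-1}\sum_iL_{j,i}L_{j,i}'$ and $|\mathcal I|^{-1}\sum_{t\in\mathcal I}F_{j,t}F_{j,t}'$ lie in $[1/C_0,C_0]$.*

*(iii) $\{e_t\}_{t\in\mathbb Z}$ is strictly stationary, with strong mixing coefficient at most $C_0\exp(-h^{1/C_0})$ at lag $h$.*

*(iv) The entries of the $e_{i,t}$, over all $i$ and $t$, have summable cumulants with constant $C_0$.*

*(v) $\mathbb Ee_{i,t}=0$, $\mathbb Ev_{i,t}u_{i,t}=0$, $\Sigma\succeq I/C_0$ and $\sigma^2\ge1/C_0$.*

Part (iv) replaces independence across units by a weak dependence condition in the style of Brillinger (1981). We impose two conditions that Zhu does not. Stationarity allows dates to be pooled, and factor strength in the two subperiods allows the sample to be split.

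**Example 2.1** (Correlated deviations from the common slope). Let $k=1$ and $u_{i,t}=\epsilon_{i,t}+v_{i,t}d_{i,t}$, where all $v_{i,t}$ and $\epsilon_{i,t}$ are independent $N(0,1)$. Independently, let the $d_t$ be i.i.d. centered Gaussian vectors whose covariance matrix has bounded absolute row sums. Parts (iii)–(v) hold, using Lemma C.1 for (iv). The errors $u_{i,t}$ are uncorrelated across units, yet $\Omega_{ij}=\mathbb Ed_{i,t}d_{j,t}$ for $i\ne j$.

Let $\mathcal P_n(m)$ be the class of models that satisfy Assumption 1 and have at most $m=m_n$ nonzero off-diagonal entries in each row of $\Omega$. In all lower bounds, $C_0$ is taken sufficiently large. Put

$$\rho=\frac{m}{\sqrt{T\log T}}.$$

For $\eta\in(0,1)$, define $c_N(\eta)$ by $\{2\Phi(c_N(\eta))-1\}^N=1-\eta$.

**Definition 2.2.** A band is any collection of data-dependent intervals $I_1,\dots,I_N$. It is *honest* if

$$\liminf_{n\to\infty}\ \inf_{\mathcal P_n(m)}\mathbb P(\theta_t\in I_t\text{ for all }t\le N)\ge1-\eta.$$

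It has *oracle width* if, for every $\eta'\in(0,\eta)$,

$$\sup_{\mathcal P_n(m)}\mathbb P\Big(\max_{t\le N}|I_t|>2\sigma c_N(\eta')/\sqrt n\Big)\to0.\tag{2.1}$$

## 3 Main Results

### 3.1 Identification strategy

Suppose that there are no factors and that the only regressor takes the values $\pm1$. Then $x_{i,t}y_{i,t}=\theta_t+g_{i,t}$. If $\theta_t$ fluctuates independently with variance $h$, these observations have covariance matrix $\Omega+h\mathbf 1\mathbf 1'$. Attributing the second term to the errors would change $\sigma^2$ by $nh$.

Sparsity separates the two terms, because most entries of $\Omega+h\mathbf 1\mathbf 1'$ equal $h$. However, $h$ must be found to within $o(1/n)$, each entry is measured with error $T^{-1/2}$, and a fraction $m/n$ of the entries are displaced by links. The results below show that the resulting uncertainty about $\sigma^2$ is governed by $\rho$.

### 3.2 A lower bound

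**Theorem 3.1.** *Let Assumption 1(i) hold. Fix $L\ge1$ and let $C_0$ be sufficiently large given $L$ and $k$. There is a universal constant $c_0\in(0,1)$ such that, whenever*

$$T^{-1/2}\log^2n\le\Delta\le\min\{L,c_0\rho\},$$

*there are priors $\Pi_0,\Pi_1$ on models with the following properties.*

*(1) Both give probability $1-o(1)$ to $\mathcal P_n(m)$.*

*(2) The total variation distance between the implied laws of the data tends to zero.*

*(3) $\sigma^2=1+o_P(\Delta)$ under $\Pi_0$, and $\sigma^2=1+\Delta+o_P(\Delta)$ under $\Pi_1$.*

*Hence every estimator $\check\sigma^2$ satisfies $\liminf_n\sup_{\mathcal P_n(m)}\mathbb P(|\check\sigma^2-\sigma^2|\ge\Delta/3)\ge1/2$.*

The models in the proof are otherwise favorable. Their errors are independent over time, their regressors are strictly exogenous, their scores are Gaussian and their fixed effects are ordinary time effects.

### 3.3 Estimation of the variance

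We first recall Zhu's estimator, computed on a given set of dates. If a required inverse does not exist, all outputs are set to zero.

**Algorithm 1** (Zhu, 2017).

1. Subtract from the matrix $[X_t]_t$ its best rank-$r_Q$ approximation, and call the result $[\hat v_t]_t$. Set $\hat\Sigma_t=\hat v_t'\hat v_t/n$ and $\hat\beta_t=\hat\Sigma_t^{-1}\hat v_t'Y_t/n$.
2. Subtract from $[Y_t-X_t\hat\beta_t]_t$ its best rank-$r_\alpha$ approximation, and call the result $[\hat u_t]_t$.
3. Set $\hat g_{i,t}=\iota'\hat\Sigma_t^{-1}\hat v_{i,t}\hat u_{i,t}$ and $\tilde\theta_t=\iota'\hat\beta_t+n^{-1}\sum_i\hat g_{i,t}$.

Below, $\tilde\theta_t$ is computed from the full sample. Define

$$\zeta=n^{1/2}T^{-3/4}+n^{-1/2}T^{1/4},\qquad \omega^2=\max\{1,\log(1/\zeta)\}.$$

By Assumption 1(i), $\zeta$ is polynomially small and $\omega^2\asymp\log T$. For $\tau\ge0$, let $\omega_\tau=\omega/\sqrt{1+\tau}$ and

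$$\kappa(z,\tau)=1-\int_0^1\cos(s\omega_\tau z)\exp(s^2\omega_\tau^2\tau/2)\,ds.$$

If $Z\sim N(\mu,\tau)$, then

$$\mathbb E\kappa(Z,\tau)=1-\frac{\sin(\omega_\tau\mu)}{\omega_\tau\mu}.\tag{3.1}$$

The expected weight is zero at $\mu=0$ and is close to one once $|\mu|\gg(\log T)^{-1/2}$. The usual hard threshold reacts only when $|\mu|$ is of order $(\log T)^{1/2}$.

**Algorithm 2.**

1. Run Algorithm 1 separately on $\mathcal I_1$ and on $\mathcal I_2$.
2. For $i\ne j$, compute $\hat z_{ij}=T_1^{-1/2}\sum_{t\in\mathcal I_1}\hat g_{i,t}\hat g_{j,t}$.
3. Cut $\mathcal I_1$ into consecutive blocks of length $\ell=\lceil\min(n,T)^{1/3}\rceil$, discarding any remainder. Let $\hat\tau_{ij}$ be the sample variance across blocks of $\ell^{-1/2}\sum_{t\in\text{block}}\hat g_{i,t}\hat g_{j,t}$.
4. Set $\hat K_{ii}=1$ and $\hat K_{ij}=\kappa(\hat z_{ij},\hat\tau_{ij})$. Let $\hat\sigma^2$ be the positive part of $(nT_1)^{-1}\sum_{t\in\mathcal I_2}\hat g_t'\hat K\hat g_t$.

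**Theorem 3.2** (Variance estimation). *Uniformly over models satisfying Assumption 1, wpa1,*

$$|\hat\sigma^2-\sigma^2|\le\frac Cn\sum_{i\ne j}\min\Big\{|\Omega_{ij}|,\frac1{\sqrt{T\log T}}\Big\}+\zeta^{1/3}.$$

On $\mathcal P_n(m)$ the bound is at most $C\rho+\zeta^{1/3}$. By Theorem 3.1, $\rho$ is therefore the minimax rate whenever $\zeta^{1/3}\le\rho\le1$. Theorem 3.2 also covers correlations that decay without vanishing.

### 3.4 Inference on the path

**Theorem 3.3** (Sharp limit for inference). *Let Assumption 1 hold with $C_0$ sufficiently large. Fix $\eta\in(0,1)$, and let $N=N_n\le T$ either equal one or tend to infinity.*

*(1) For every $m$, the infeasible band $\tilde\theta_t\pm\sigma c_N(\eta)/\sqrt n$, $t\le N$, has coverage tending to $1-\eta$ uniformly over $\mathcal P_n(m)$.*

*(2) If $\rho\log(2N)\to0$, the same is true of $\tilde\theta_t\pm\hat\sigma c_N(\eta)/\sqrt n$, and this band has oracle width.*

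*(3) If $\rho\log(2N)\not\to0$, no honest band has oracle width. If $N\to\infty$ and $\rho\log N\to\infty$, the worst-case coverage of every band of oracle width tends to zero.*

*(4) Suppose that $\rho\to\infty$. For any fixed $B\ge1$, if $C_0$ is large enough given $B$, no honest band satisfies (2.1) even with $B\sigma$ in place of $\sigma$.*

Taking $N=1$ gives the threshold $m=o(\sqrt{T\log T})$, and taking $N=T$ gives $m=o(\sqrt{T/\log T})$. Between the two, an interval for one date can be calibrated from the data, but a band for the path cannot. Part (4) shows that, well beyond the larger threshold, no fixed inflation of the oracle width works for all values of $C_0$.

**Remark 3.1.** Suppose that $\sqrt T\ll m\ll\sqrt{T\log T}$ and that the nonzero covariances are of order $1/m$. Each is then negligible relative to the sampling error $T^{-1/2}$, although together they change $\sigma^2$ by a constant if they share a sign. Algorithm 2 still estimates their total effect consistently.

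## 4 Detecting Time Variation

The same obstruction limits tests of a constant slope. Measure time variation by

$$V=\frac nT\sum_{t=1}^T(\theta_t-\bar\theta)^2,$$

where $\bar\theta$ is the time average. Let $\tilde V$ be the same expression computed from $\tilde\theta_t$.

**Theorem 4.1.** *Let Assumption 1 hold with $C_0$ sufficiently large.*

*(1) For every $m$, uniformly over $\mathcal P_n(m)$, wpa1, $|\tilde V-V-\sigma^2|\le(1+\sqrt V)\zeta^{1/2}$.*

*(2) Suppose that $\zeta^{1/3}\le\rho\le1$. There are constants $c_1,C_1>0$ such that the following hold over $\mathcal P_n(m)$. For testing $V=0$ against $V\ge C_1\rho$, both maximal error probabilities of the test that rejects when $\tilde V-\hat\sigma^2>C_1\rho/2$ tend to zero. For testing $V=0$ against $V\ge c_1\rho$, the two maximal error probabilities of any test sum to at least $1-o(1)$.*

When $V=0$, part (1) says that the Fama–MacBeth estimator $\tilde V$ recovers $\sigma^2$ at a polynomial rate without any sparsity. Condition (1.2) is thus a cost of leaving the slope unrestricted.

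## 5 Conclusion

Under Assumption 1, condition (1.2) describes exactly how many unknown links per unit are compatible with honest bands of oracle width for an unrestricted slope path.

Our bounds for variance estimation and testing match only when $\rho\ge\zeta^{1/3}$. This suffices for (1.2), but we have not determined the exact rates for sparser networks. We also do not treat dependence patterns that change over time. The gain over thresholding is logarithmic, and we make no claim about its size in small samples.

# Appendix

Appendix A constructs the example behind the lower bounds. Appendix B proves the remaining theorems, using the tools in Appendix C.

## A An example of undetectable cross-sectional dependence

**Lemma A.1.** *There are universal $c,C>0$ such that, for every integer $D\ge1$ and $0<h\le cb/D$, there are probability measures $\pi_0,\pi_1$ on $[-b,b]$ with mean $h$ and equal moments up to order $D$, satisfying*

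$$\pi_0(\{h\})\ge1-ChD/b,\qquad\pi_1(\{0\})\ge1-ChD/b,\qquad\int|x|\,d\pi_j\le Ch.$$

*Proof.* Fix a real Schwartz function $\psi$ whose Fourier transform equals one on $[-1,1]$. Put $x(y)=b\sin(y/D)$ and $y_0=D\arcsin(h/b)\le2Dh/b\le1$. If $f$ is a polynomial of degree at most $D$, then $f(x(y))$ has frequencies in $[-1,1]$ and is reproduced by convolution with $\psi$. Hence $\phi(y)=\psi(y-y_0)-\psi(y)$ satisfies

$$\int f(x(y))\phi(y)\,dy=f(h)-f(0),\qquad\int(1+|y|)|\phi(y)|\,dy\le Cy_0.$$

Let $\nu_\pm$ be the images under $x(\cdot)$ of the positive and negative parts of $\phi(y)\,dy$. They have a common mass $\epsilon\le ChD/b$. Since $|x(y)|\le b|y|/D$, we also have $\int|x|\,d\nu_\pm\le Ch$.

The measures $(\delta_h+\nu_-)/(1+\epsilon)$ and $(\delta_0+\nu_+)/(1+\epsilon)$ have all the required properties, except that their common mean is only $O(h)$. Mix both with the same point mass, at $b/D$ or at $-b/D$. A common weight of order at most $hD/b$ moves the mean to $h$ and preserves the other properties. $\square$

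**Lemma A.2.** *Let $\Gamma\succeq I/2$, and let $J$ have ones at positions $(i,j)$ and $(j,i)$, $i\ne j$, and zeros elsewhere. Let $P_x=N(0,\Gamma+xJ)^{\otimes T}$. Suppose that $D\le T$, $b^2=D/(72T)$, and $\pi_0,\pi_1$ are probability measures on $[-b,b]$ with equal moments up to order $D$. Then $\int P_x\,d\pi_0$ and $\int P_x\,d\pi_1$ are within $e^{-D/2}$ in total variation.*

*Proof.* The matrix $M=\Gamma^{-1/2}J\Gamma^{-1/2}$ has rank two and norm at most two. For $L_x=dP_x/dP_0$, Gaussian integration gives

$$\mathbb E_0L_xL_y=\det(I-xyM^2)^{-T/2}=\sum_{p\ge0}a_p(xy)^p.$$

Here $a_p\ge0$ and $\sum_pa_pw^p\le(1-4w)^{-T}$ for $0\le w<1/4$. Therefore

$$\mathbb E_0\Big(\int L_x\,d(\pi_1-\pi_0)\Big)^2\le4\sum_{p>D}a_pb^{2p}\le4\cdot9^{-D}(1-36b^2)^{-T}\le4(e/9)^D\le4e^{-D}.$$

The Cauchy–Schwarz inequality gives the claim. $\square$

**Proof of Theorem 3.1.**

**Step 1: the submodel.** Let all entries of the $v_{i,t}$ be independent random signs. Independently, let the $g_t$ be i.i.d. $N(0,\Omega)$. Set

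$$u_{i,t}=(\iota'v_{i,t})g_{i,t},\quad\beta_t=\theta_t\iota,\quad L_{Q,i}=L_{\alpha,i}=1,\quad F_{Q,t}=\iota',\quad F_{\alpha,t}=1-\theta_t.$$

The score is $g_{i,t}$, and $y_{i,t}=1+(\iota'v_{i,t})(\theta_t+g_{i,t})$. The data are equivalent to the vectors $\theta_t\mathbf 1+g_t$ together with independent signs. By Lemma C.1, Assumption 1 holds if $\max_t|\theta_t|\le1/2$, $\Omega\succeq I/2$ and $\Omega$ has bounded absolute row sums.

**Step 2: the priors.** Put $h=\Delta/n$, $D=\lceil6\log n\rceil$ and $b^2=D/(72T)$. Since $\xi<2$, we have $hD/b\to0$, so Lemma A.1 applies. Fix $s^2\in\{0,n^{-1/2}\}$; both choices will be used.

Under $\Pi_j$, draw $\Theta_{il}\sim\pi_j$ independently for $i<l$. Let $\Xi$ be symmetric, with zero diagonal and $\Xi_{il}=\Theta_{il}-h$. Then set

$$\begin{aligned}
\Pi_0&:\quad\Omega=I+\Xi,&&\theta_t\text{ i.i.d. }N(0,s^2+h),\\
\Pi_1&:\quad\Omega=I+\Xi+h\mathbf 1\mathbf 1',&&\theta_t\text{ i.i.d. }N(0,s^2).
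\end{aligned}$$

If $\|\Xi\|>1/2$, use $\Omega=I$ and $\theta_t\equiv0$ instead. Given $\Xi$, the data have the same law under both priors. When $\|\Xi\|\le1/2$, the vectors $\theta_t\mathbf 1+g_t$ are i.i.d. $N(0,I+\Xi+(s^2+h)\mathbf 1\mathbf 1')$.

**Step 3: properties (1) and (3).** The entries of $\Xi$ are centered and bounded by $2b$, and the variances in each row sum to at most $Cb\Delta$. By Lemma C.3(1), with probability at least $1-n^{-3}$,

$$\|\Xi\|\le C\big(\sqrt{b\Delta\log n}+b\log n\big)=o(\Delta).\tag{A.1}$$

This proves (3).

Under either prior, an off-diagonal entry of $\Omega$ is nonzero with probability at most $ChD/b\le C\Delta\sqrt{T\log T}/n$. This is at most $m/(2n)$ for small $c_0$. The bounds on $\Delta$ imply $m/\log n\to\infty$, so Chernoff's inequality shows that wpa1 every row has at most $m$ such entries. Each absolute row sum has expectation at most $1+C\Delta$. Since $b\log n\to0$, Bernstein's inequality bounds them all by $2+CL$ wpa1. Finally, $\max_t|\theta_t|\le1/2$ wpa1. This proves (1).

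**Step 4: property (2).** Change the law of the $\Theta_{il}$ from $\pi_0$ to $\pi_1$ one pair at a time. The bound (A.1) holds for every intermediate product measure. At a given step, condition on all other pairs. Outside an event of probability $n^{-3}$, we have $\|\Xi\|\le1/2$ for every value in $[-b,b]$ of the remaining entry. Lemma A.2 then shows that the step changes the law of the data by at most $e^{-D/2}\le n^{-3}$. There are fewer than $n^2/2$ steps, so the total distance is at most $1/n$.

The last claim follows by comparing $\check\sigma^2$ with $1+\Delta/2$. $\square$

## B Proofs of the remaining results

Write $X\prec a$, or $X=O_\prec(a)$, if for all $\epsilon,D>0$ we have $\mathbb P(|X|>n^\epsilon a)\le n^{-D}$ for large $n$, uniformly over indices and models. For matrices this is meant entrywise. It follows if every $L^p$ norm of $X/a$ is $n^{o(1)}$, and it is preserved by maxima over polynomially many indices.

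Set $\delta=n^{-1}+T^{-1}$, $\varepsilon=T^{1/4}\delta^{1/2}$ and $A=e^{\omega^2/2}$, so that $A=\zeta^{-1/2}$ for large $n$. Then

$$\max\{n^{-1/4},T^{-1/4}\}\le\varepsilon\le\varepsilon\sqrt{n\delta}=\zeta,\qquad\sqrt n\,\delta\le\zeta,\qquad n\delta^{3/2}\le\zeta^2.\tag{B.1}$$

Call an array $w_{i,t}$ *simple* if it is a polynomial of degree at most two in $e_{i,t}$, with nonrandom $O_\prec(1)$ coefficients that may depend on $(i,t)$. For a centered simple array $p$, call $\bar p_t=n^{-1}\sum_ip_{i,t}$ a *cross-sectional average* and $\check p_i=T^{-1}\sum_tp_{i,t}$ a *time average*.

Let $\gamma_{ij}$ be the sum of the absolute covariances between the monomials of degree at most two in $e_{i,t}$ and those in $e_{j,t}$. Then $|\Omega_{ij}|\le C\gamma_{ij}$, and $\sum_j\gamma_{ij}\le C$ by Lemma C.1.

### B.1 Expansion of Algorithm 1

The lemmas in this subsection apply to the full sample and to each of $\mathcal I_1,\mathcal I_2$.

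**Lemma B.1.** *Let $w,\tilde w$ be simple, and let $p,q$ be simple and centered. Then:*

*(1) $w_{i,t}\prec1$, $\bar p_t\prec n^{-1/2}$ and $\check p_i\prec T^{-1/2}$;*

*(2) $n^{-1}\sum_i\check p_iw_{i,t}\prec\delta$ and $T^{-1}\sum_t\bar p_tw_{i,t}\tilde w_{j,t}\prec\delta$;*

*(3) $T^{-1}\sum_s|p_s'q_t|/n\prec\delta^{1/2}$ and $T^{-1}\sum_tp_{i,t}q_{j,t}\prec T^{-1/2}+\gamma_{ij}$.*

*Proof.* By Lemma C.1, the monomials that make up simple arrays have summable cumulants. This remains true if, for one fixed pair $(i,j)$, we add the products of a monomial in $e_{i,t}$ and a monomial in $e_{j,t}$ for all $t$. We can therefore use Lemma C.2, which gives (1) directly.

In (2), split $w_{i,t}$, or $w_{i,t}\tilde w_{j,t}$, into its mean and its centered part. This gives a linear form and a quadratic form, both with coefficient norm $O_\prec((nT)^{-1/2})$. The quadratic form has mean $O_\prec(1/T)$ in the first case and $O_\prec(1/n)$ in the second.

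In (3), $p_s'q_t/n$ is within $O_\prec(n^{-1/2})$ of its mean, and the absolute means sum over $s$ to $O_\prec(1)$. The last expression has mean $O_\prec(\gamma_{ij})$ and coefficient norm $O_\prec(T^{-1/2})$. $\square$

The next lemma is an entrywise version of the principal component expansion in Bai (2003).

**Lemma B.2.** *Let $Z_t=\Lambda W_t+E_t$ have a fixed number of columns. Suppose that $\Lambda$ and $W_t$ are nonrandom and $O_\prec(1)$, that $\Lambda'\Lambda=nI_r$, and that $S=T^{-1}\sum_tW_tW_t'$ has eigenvalues in $[c,C]$. Suppose also that each column of $E_t$ is a centered simple array, plus boundedly many terms $\bar q_tw_{i,t}$ with $w$ simple, plus $O_\prec(\delta)$. Then the residual from the best rank-$r$ approximation of $[Z_t]_t$ is*

$$E_t-\Lambda\nu_t-UW_t+O_\prec(\delta),$$

*where the entries of $\nu_t$ are cross-sectional averages and those of $U$ are time averages.*

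*Proof.* By Lemma B.1, there are such $\nu_t$ and $U$ with

$$\Lambda'E_t/n=\nu_t+O_\prec(\delta),\qquad T^{-1}\sum_sE_sW_s'=US+O_\prec(\delta).$$

The same lemma shows that $U'\Lambda/n$, $U'E_t/n$ and $T^{-1}\sum_sE_s\nu_s'$ are $O_\prec(\delta)$, and that

$$(nT)^{-1}\sum_s\|E_s'E_t\|\prec\delta^{1/2}.\tag{B.2}$$

Let $\hat\Lambda/\sqrt n$ hold the leading $r$ eigenvectors of $(nT)^{-1}\sum_tZ_tZ_t'$, with diagonal eigenvalue matrix $\hat S$. By (B.2) and the Schur test, $\|[E_t]_t\|^2\prec nT\delta^{1/2}$. Weyl's inequality then gives $\hat S^{-1}\prec1$.

Put $H=\Lambda'\hat\Lambda/n$, $\hat\nu_t=\hat\Lambda'E_t/n$ and $\hat W_t=H'W_t+\hat\nu_t\prec1$. The eigenvector equation reads

$$\hat\Lambda=\Lambda R+T^{-1}\sum_sE_s\hat W_s'\hat S^{-1},\qquad R=T^{-1}\sum_sW_s\hat W_s'\hat S^{-1}.\tag{B.3}$$

It implies

$$\hat\nu_t=R'\nu_t+\hat S^{-1}(nT)^{-1}\sum_s(H'W_s+\hat\nu_s)E_s'E_t+O_\prec(\delta).$$

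By (B.2), $\hat\nu_t\prec\delta^{1/2}$. Inserting this bound on the right and using $U'E_t/n\prec\delta$ gives $\hat\nu_t=R'\nu_t+O_\prec(\delta)$. Also $R=SH\hat S^{-1}+O_\prec(\delta^{1/2})$. Thus (B.3) becomes $\hat\Lambda=(\Lambda+U)R+O_\prec(\delta)$.

Since $\hat\Lambda'\hat\Lambda=nI$, both $R'R$ and $RR'$ equal $I+O_\prec(\delta)$. The fitted value is therefore

$$\hat\Lambda\hat\Lambda'Z_t/n=(\Lambda+U)(W_t+\nu_t)+O_\prec(\delta).$$

As $U\nu_t\prec\delta$, the result follows. $\square$

**Lemma B.3.** *Under Assumption 1, $\tilde\theta_t-\theta_t=\bar g_t+O_\prec(\delta)$. Moreover, $\hat g=g+D^{(1)}+D^{(2)}+D^{(3)}$, where:*

- *$D^{(1)}_{i,t}$ is a sum of boundedly many terms $\bar q_tw_{i,t}$ with $w$ simple;*
- *$D^{(2)}_{i,t}$ is a sum of boundedly many terms $\check q_ip_{i,t}$ with $p$ simple and centered;*
- *$D^{(3)}_{i,t}\prec\delta$.*

*Proof.* Normalize the two loading matrices to $\Lambda_Q,\Lambda_\alpha$ as in Lemma B.2, and write $\alpha_t=\Lambda_\alpha W_t^\alpha$ for the fixed effects. Applied to $X_t$, that lemma gives

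$$\hat v_t=v_t-\Lambda_Q\nu_t^Q-U^QW_t^Q+O_\prec(\delta).\tag{B.4}$$

By Lemma B.1, $\hat\Sigma_t=v_t'v_t/n+O_\prec(\delta)$ and $\hat v_t'u_t/n=v_t'u_t/n+O_\prec(\delta)$. Up to $O_\prec(\delta)$, the entries of $\hat v_t'\Lambda_\alpha/n$ and of $\hat\Sigma_t^{-1}-\Sigma^{-1}$ are cross-sectional averages. Since $\hat v_t'X_t=n\hat\Sigma_t$, the same is true of

$$b_t:=\hat\beta_t-\beta_t=\hat\Sigma_t^{-1}\hat v_t'(\alpha_t+u_t)/n.$$

Lemma B.2 now applies to $Y_t-X_t\hat\beta_t=\alpha_t+u_t-X_tb_t$ and gives

$$\hat u_t=u_t-X_tb_t-\Lambda_\alpha\nu_t^\alpha-U^\alpha W_t^\alpha+O_\prec(\delta).\tag{B.5}$$

Hence $\hat v_t'\hat u_t/n=v_t'u_t/n-\hat\Sigma_tb_t+O_\prec(\delta)$, which proves the first claim. For the second, multiply (B.4), (B.5) and the expansion of $\hat\Sigma_t^{-1}$. Every product of two or more averages is $O_\prec(\delta)$, and the other terms have the stated forms. $\square$

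The proof also shows that $\hat g$ does not depend on the slopes. In particular, $\hat K$ is a function of the errors in $\mathcal I_1$ alone.

### B.2 Proof of Theorem 3.2

For $i\ne j$, let $z_{ij}=T_1^{-1/2}\sum_{t\in\mathcal I_1}g_{i,t}g_{j,t}$. It has mean $\mu_{ij}=\sqrt{T_1}\,\Omega_{ij}$ and variance $\tau_{ij}\le C$. Let $\bar K_{ij}$ be the value of (3.1) at $(\mu_{ij},\tau_{ij})$, and set $\bar K_{ii}=1$. For $i\neq j$,

$$|\Omega_{ij}(1-\bar K_{ij})|\le\min\{|\Omega_{ij}|,\,C(T\log T)^{-1/2}\},\qquad|\bar K_{ij}|\le\omega\sqrt T\,|\Omega_{ij}|.\tag{B.6}$$

**Lemma B.4.** *We have $|\hat K_{ij}|\le2A$ and*

$$\mathbb E\Big(n^{-1}\sum_{i,j}(\hat K_{ij}-\bar K_{ij})\Omega_{ij}\Big)^2\prec A^2\varepsilon^2.$$

*For every nonrandom vector $a$ with $O_\prec(1)$ entries, $\mathbb E\|\hat Ka\|^2\prec A^2n^3\varepsilon^2$.*

*Proof.* For nonnegative increasing $f$, we have $|\int_0^1f(s)\sin(sx)\,ds|\le2f(1)/|x|$. Differentiating $\kappa$ therefore gives

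$$|\kappa|\le2A,\qquad(1+|z|)|\partial_z\kappa|\le C\omega A,\qquad|\partial_\tau\kappa|\le C\omega^2A.\tag{B.7}$$

**Step 1: infeasible weights.** Let $K_{ij}=\kappa(z_{ij},\tau_{ij})$ and $K_{ii}=1$. For two pairs of units and $|x|,|y|\le\omega$, put

$$G=x(z_{ij}-\mu_{ij})+y(z_{i'j'}-\mu_{i'j'}).$$

By Lemma C.1, its $p$th cumulant is at most $(C\omega p^C)^pT^{1-p/2}$ in absolute value. Lemma C.4 thus applies to $G$.

As a function of $z$, $\kappa$ is a signed mixture of complex exponentials with frequencies at most $\omega$ and total weight at most $2A$. Up to $O_\prec(A^2T^{-1/2})$, we may therefore compute first and second moments of the $K_{ij}$ as if the $z_{ij}$ were jointly Gaussian. For jointly Gaussian $Z,Z'$, we have $|\mathrm{Cov}(f(Z),\tilde f(Z'))|\le\|f'\|_\infty\|\tilde f'\|_\infty|\mathrm{Cov}(Z,Z')|$. Hence

$$|\mathbb E(K_{ij}-\bar K_{ij})(K_{i'j'}-\bar K_{i'j'})|\prec A^2\big(T^{-1/2}+|\mathrm{Cov}(z_{ij},z_{i'j'})|\big).$$

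The covariance of $g_{i,t}g_{j,t}$ and $g_{i',s}g_{j',s}$ is a fourth cumulant plus two products of covariances. Each of the three is absolutely summable over $(i',j',s)$, so $\sum_{i',j'}|\mathrm{Cov}(z_{ij},z_{i'j'})|\le C$. For any nonrandom matrix $M$, it follows that

$$\mathbb E\Big(\sum_{i\ne j}M_{ij}(K_{ij}-\bar K_{ij})\Big)^2\prec A^2\Big\{T^{-1/2}\Big(\sum_{i,j}|M_{ij}|\Big)^2+\|M\|_F^2\Big\}.$$

Take $M=\Omega/n$, and then take $M$ with a single nonzero row equal to $a'$. By (B.6), the absolute row sums of $\bar K$ are $O_\prec(\sqrt T)$, and $\sqrt T\le n\varepsilon^2$. Together with (B.1), this proves both moment bounds with $K$ in place of $\hat K$.

**Step 2: feasible weights.** Lemmas B.1 and B.3 give

$$|\hat z_{ij}-z_{ij}|\prec\sqrt T\,\delta+\gamma_{ij}=\varepsilon^2+\gamma_{ij}.$$

Here Lemma B.1(2) handles $D^{(1)}$, Lemma B.1(3) handles $D^{(2)}$, and all remaining products are $O_\prec(\delta)$.

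Next, the centered block sums of the true scores in Algorithm 2 are $O_\prec(1)$, and estimation changes them by $O_\prec(\sqrt{\ell\delta})$. By Lemma C.2, their sample variance is within $O_\prec(\sqrt{\ell/T})$ of their population variance. The latter is $\tau_{ij}+O(1/\ell)$, because Lemma C.3(2) makes the autocovariances of $g_{i,t}g_{j,t}$ decay faster than any power. Thus $|\hat\tau_{ij}-\tau_{ij}|\prec\delta^{1/3}\prec\varepsilon$.

Every $z$ between $z_{ij}$ and $\hat z_{ij}$ satisfies $|z-\mu_{ij}|\prec1$. By (B.7),

$$|\hat K_{ij}-K_{ij}|\prec A\varepsilon+\frac{A\gamma_{ij}}{1+|\mu_{ij}|}.$$

Consequently,

$$\sum_j|\hat K_{ij}-K_{ij}|\prec An\varepsilon,\qquad\sum_j|\Omega_{ij}||\hat K_{ij}-K_{ij}|\prec A\varepsilon.$$

All weights are bounded by $2A$, so these bounds also hold in $L^2$. $\square$

**Proof of Theorem 3.2.** Write $\mathcal Q(a,b)=(nT_1)^{-1}\sum_{t\in\mathcal I_2}a_t'\hat Kb_t$. Let $w$ be simple, let $p$ be simple and centered, and let $t\in\mathcal I_2$. We claim the following bounds on $L^2$ norms, in the sense of $\prec$.

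| | Quantity | Bound |
|---|---|---|
| (a) | $\mathcal Q(g,g)-n^{-1}\sum_{i,j}\hat K_{ij}\Omega_{ij}$ | $AT^{-1/2}$ |
| (b) | $\Vert\hat Kp_t\Vert$ and $p_t'\hat Kg_t$ | $An$ |
| (c) | $\Vert\hat Kw_t\Vert$ and $w_t'\hat Kg_t$ | $An^{3/2}\varepsilon$ |
| (d) | $T_1^{-1}\sum_{t\in\mathcal I_2}p_{i,t}(\hat Kg_t)_i$ | $A(1+\sqrt{n/T})$ |

Each mean square is a sum of polynomially many terms $\mathbb E[\hat K_{ij}\hat K_{i'j'}X]$, where $X$ is a polynomial in the errors of $\mathcal I_2$. The two subperiods are at least $T/3$ apart. By Lemma C.3(2), we may treat them as independent, with an error smaller than any power of $n$.

Conditioning on $\hat K$, Lemma C.2 gives (a), (b) and (d). Indeed, $\|\hat K\|_F\le2An$, and the conditional means of the bilinear forms in (b) and (d) are $O_\prec(An)$ and $O_\prec(A)$. For (c), split $w_t$ into its mean and its centered part, and use (b) and Lemma B.4.

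Put $D=\hat g-g\prec\delta^{1/2}$. Bound $\bar q_t$, $\check q_i$ and $D^{(3)}$ by their maxima, and apply Markov's inequality to the remaining averages of the quantities (b)–(d). Up to a factor $n^\epsilon$, for any $\epsilon>0$ and wpa1,

$$\begin{aligned}
|\mathcal Q(D^{(1)},g)|&\le A\varepsilon&&\text{by (c)},\\
|\mathcal Q(D^{(2)},g)|&\le AT^{-1/2}(1+\sqrt{n/T})&&\text{by (d)},\\
|\mathcal Q(D^{(3)},g)|&\le A\sqrt n\,\delta&&\text{by (b)},\\
|\mathcal Q(D^{(1)},D^{(j)})|&\le A\varepsilon\sqrt{n\delta}&&\text{by (c), for }j=1,2,3,\\
|\mathcal Q(D^{(2)},D^{(2)})|&\le A(nT^{-3/2}+T^{-1})&&\text{by Lemma B.1(3)},\\
|\mathcal Q(D^{(3)},D^{(j)})|&\le An\delta^{3/2}&&\text{entrywise, for }j=2,3.
\end{aligned}$$

By (B.1), all of these are $O(A\zeta)=O(\zeta^{1/2})$. Since $\hat K$ is symmetric, they account for $2\mathcal Q(D,g)+\mathcal Q(D,D)$. Combining them with (a) and Lemma B.4, we obtain wpa1

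$$\Big|\mathcal Q(\hat g,\hat g)-n^{-1}\sum_{i,j}\bar K_{ij}\Omega_{ij}\Big|\le\zeta^{1/3}.$$

The theorem now follows from (B.6). $\square$

### B.3 Proofs of Theorems 3.3 and 4.1

Let $S_t=\sqrt n\,\bar g_t/\sigma$. By Lemma B.3,

$$\sqrt n(\tilde\theta_t-\theta_t)=\sigma S_t+O_\prec(\zeta).\tag{B.8}$$

When $N\to\infty$, the Gaussian tail expansion gives $c_N(\eta)^2\sim2\log N$ and, for fixed $x$,

$$\Big\{2\Phi\Big(c_N(\eta)\Big(1-\frac{x}{\log(2N)}\Big)\Big)-1\Big\}^N\to(1-\eta)^{\exp(2x)}.\tag{B.9}$$

In particular, for $\eta'<\eta$,

$$c_N(\eta')/c_N(\eta)-1\asymp1/\log(2N).\tag{B.10}$$

Relation (B.10) also holds for $N=1$.

**Lemma B.5.** *Uniformly under Assumption 1, $\mathbb P(\max_{t\le N}|S_t|\le c_N(\eta))\to1-\eta$.*

*Proof.* The $p$th cumulant of $S_t$ is at most $(Cp^C)^pn^{1-p/2}$ in absolute value. Lemma C.3(3) gives $\mathbb P(|S_t|>z)\sim2\{1-\Phi(z)\}$ for $z=c_N(\eta)$. This settles $N=1$.

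Let $N\to\infty$, so that $N\,\mathbb P(|S_t|>z)\to-\log(1-\eta)$. The autocovariances of $S_t$ have a bounded absolute sum. Its spectral density is therefore bounded, and it integrates to one. The set $\{\lambda\in[-\pi,\pi]:|\cos h\lambda|>1-x\}$ has measure $O(\sqrt x)$ uniformly in $h\ge1$. Hence $|\mathrm{Cov}(S_s,S_t)|\le1-c$ for $s\ne t$.

Applying Lemma C.3(3) to the standardized variables $S_s\pm S_t$ gives, for some $c'\in(0,1)$,

$$\mathbb P(|S_s|>z,|S_t|>z)\le\sum_\pm\mathbb P(|S_s\pm S_t|>2z)\le N^{-1-c'}.$$

Split the dates into blocks of length $l=\lfloor N^{c'/2}\rfloor$, separated by gaps of length $\lfloor\sqrt l\rfloor$. An exceedance outside the complete blocks has probability $o(1)$. By Bonferroni's inequalities, a block contains an exceedance with probability $(1+o(1))\,l\,\mathbb P(|S_t|>z)$. By mixing, the probability that no block contains one differs from the product of the block probabilities by $o(1)$. That product tends to $1-\eta$. $\square$

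**Proof of Theorem 3.3.** Part (1) follows from (B.8), (B.10) and Lemma B.5.

For part (2), Theorem 3.2 gives $\hat\sigma/\sigma=1+o_P(1/\log(2N))$ uniformly. Fix $\eta'<\eta<\eta''$. By (B.10), wpa1 $\hat\sigma c_N(\eta)$ lies between $\sigma c_N(\eta'')$ and $\sigma c_N(\eta')$, even after adding the remainder in (B.8). This gives oracle width, and Lemma B.5 gives the coverage.

For parts (3) and (4), use the priors of Appendix A with $s^2=n^{-1/2}$. In (3), pass to a subsequence on which $\rho\log(2N)$ is bounded away from zero, and set $B=1$ and $\Delta=\min\{1,c_0\rho\}$. In (4), set $\Delta=4B^2$. In both cases $\Delta\ge c/\log(2N)$, so Theorem 3.1 applies.

Suppose that a band satisfies (2.1) with $B\sigma$, and fix $\eta'<\eta$. Under $\Pi_0$, its half-widths are wpa1 at most $B(1+o(\Delta))c_N(\eta')/\sqrt n$. By Theorem 3.1(2), the same holds under $\Pi_1$.

Under $\Pi_1$, condition on the data and on a matrix $\Xi$ satisfying (A.1). The $\theta_t$ are then independent and normal, with variance

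$$(\mathbf 1'\Omega^{-1}\mathbf 1+\sqrt n)^{-1}=n^{-1}(1+\Delta+o(\Delta)).$$

An interval of given length has the largest normal probability when it is centered at the mean. The coverage averaged over $\Pi_1$ is therefore at most

$$\{2\Phi(R_nc_N(\eta'))-1\}^N+o(1),\qquad R_n=B(1+\Delta)^{-1/2}(1+o(\Delta)).$$

By Theorem 3.1(1), this also bounds the worst-case coverage over $\mathcal P_n(m)$.

For large $n$, $R_n\le1-\Delta/5$ in (3) and $R_n\le1/2$ in (4). In both cases $R_n\le1-x/\log(2N)$ for some $x>0$ that does not depend on $\eta'$. Letting $\eta'\uparrow\eta$ makes the limiting bound strictly smaller than $1-\eta$, directly if $N=1$ and by (B.9) otherwise. If $N\to\infty$ and $\rho\log N\to\infty$, then $x$ can be arbitrarily large, and the bound tends to zero. $\square$

**Proof of Theorem 4.1.** Put $a_t=\sqrt n(\theta_t-\bar\theta)$. Lemma C.2 gives

$$T^{-1}\sum_tS_t\prec T^{-1/2},\qquad T^{-1}\sum_t(S_t^2-1)\prec T^{-1/2},\qquad T^{-1}\sum_ta_tS_t\prec\sqrt{V/T}.$$

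With (B.8), this yields $\tilde V-V-\sigma^2\prec(1+\sqrt V)\zeta$, which proves (1).

Under the condition in (2), Theorem 3.2 then gives $|\tilde V-\hat\sigma^2-V|\le C\rho+V/4$ wpa1. The stated test therefore works for $C_1>4C$.

For the converse, use Appendix A with $s=0$ and $\Delta=c_0\rho$. Then $V=0$ under $\Pi_1$, while $V/\Delta\to1$ in probability under $\Pi_0$. Theorem 3.1(1)–(2) gives the claim with $c_1=c_0/2$. $\square$

## C Useful technical tools

We use the product formula for cumulants (Brillinger, 1981, Theorem 2.3.2). Arrange the factors of $p$ products in $p$ rows. The joint cumulant of the products is the sum, over partitions of the cells that connect all rows, of the product of the cumulants of the blocks.

**Lemma C.1.** *Let $(X_x)$ be centered, with summable cumulants. Form new variables, each a polynomial of bounded degree and with bounded coefficients in boundedly many of the $X_x$. Suppose that each $X_x$ appears in boundedly many of them. Then the new family has summable cumulants, with a constant depending only on these bounds and the original constant.*

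*Proof.* By multilinearity, it suffices to treat products of at most $d$ factors, with each $X_x$ appearing in at most $d$ products. Fix the product in the first row, the lengths of the other rows, and a connecting partition. Order the blocks so that each meets either the first row or a row met by an earlier block.

Sum over the products in reverse order of the blocks, at each block summing over the rows that it meets for the first time. One index of that block is already fixed, and its other indices determine each new row up to $d$ choices. A block of size $j$ thus contributes at most $d^j(Cj^C)^j$. The block sizes sum to at most $dp$, and there are at most $d^p(dp)^{dp}$ choices of lengths and partition. The total is at most $(C'p^{C'})^p$. $\square$

**Lemma C.2.** *Let $(X_x)$ be a finite centered family with summable cumulants. For every $p\ge2$ and nonrandom $a$ and $M$,*

$$\Big\|\sum_xa_xX_x\Big\|_{L^p}\le C_p\|a\|,\qquad\Big\|\sum_{x,y}M_{xy}(X_xX_y-\mathbb EX_xX_y)\Big\|_{L^p}\le C_p\|M\|_F.$$

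*Proof.* It suffices to bound the cumulants of each order $p\ge2$. For the linear form, bound $p-2$ of the coefficients by $\|a\|$ and use $|a_xa_y|\le(a_x^2+a_y^2)/2$.

For the quadratic form, apply the product formula. Singleton blocks vanish, so every block of a contributing partition meets at least two rows. In each block, mark two cells in different rows. In row $l$, replace $|M_{xy}|$ by its maximum $f_l$ over the unmarked indices.

Regard the absolute cumulant of each block as a measure on that block's indices. Each one-index marginal is at most a constant times counting measure, so $\|f_l\|_{L^2}\le C_p\|M\|_F$. Every block enters exactly two of the functions $f_l$. For such functions on a product space, the generalized Hölder inequality of Finner (1992) gives $\int\prod_lf_l\le\prod_l\|f_l\|_{L^2}$. The $p$th cumulant is therefore at most $C_p\|M\|_F^p$. $\square$

**Lemma C.3.** *The following results are known.*

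*(1) (Tropp, 2012.) If $M_l$ are independent centered symmetric $n\times n$ matrices with $\|M_l\|\le R$ and $\|\sum_l\mathbb EM_l^2\|\le v$, then*

$$\mathbb P\Big(\Big\|\sum_lM_l\Big\|>x\Big)\le2n\exp\{-x^2/(2v+2Rx/3)\}.$$

*(2) (Davydov, 1968.) If $X$ and $Y$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\mathrm{Cov}(X,Y)|\le C\alpha^{1/2}\|X\|_{L^4}\|Y\|_{L^4}$.*

*(3) (Saulis and Statulevičius, 1991, Lemma 2.3.) Let $G$ have mean zero, variance one and $p$th cumulant at most $(p!)^{1+\gamma}H^{2-p}$ in absolute value for all $p\ge3$. For fixed $\gamma$ and $H\to\infty$, we have $\mathbb P(G>x)/\{1-\Phi(x)\}\to1$ uniformly over $0\le x=o(H^{1/(3+6\gamma)})$.*

Since $p^p\le e^pp!$, part (3) applies in Lemma B.5 with $H\asymp\sqrt n$.

**Lemma C.4.** *Suppose that $G$ is centered and that its cumulants $c_p$ satisfy $|c_p|\le(C\omega p^C)^pT^{1-p/2}$ for $p\ge2$. Then $|\mathbb Ee^{\mathrm iG}-e^{-c_2/2}|\prec T^{-1/2}$.*

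*Proof.* Let $P=2\lceil\log^2n\rceil$ and

$$f(z)=\exp\Big\{\sum_{p=2}^Pc_p(\mathrm iz)^p/p!\Big\}.$$

On $|z|\le2$, the terms with $p\ge3$ sum to $O_\prec(T^{-1/2})$, and $c_2=O(\log n)$. Hence $f(1)=e^{-c_2/2}+O_\prec(T^{-1/2})$ and $|f|\le n^C$ on this disc.

By Cauchy's estimate, the $p$th Taylor coefficient of $f$ is at most $n^C2^{-p}$ in absolute value. For $p\le P$, it equals $\mathrm i^p\mathbb EG^p/p!$. Expanding $\mathbb Ee^{\mathrm iG}$ to order $P-1$ leaves a remainder of at most $\mathbb EG^P/P!$. Thus $|\mathbb Ee^{\mathrm iG}-f(1)|\le3n^C2^{-P}$, which is smaller than any power of $n$. $\square$

## References

Bai, J. (2003). Inferential theory for factor models of large dimensions. *Econometrica*, 71:135–171.

Bai, J., Choi, S. H., and Liao, Y. (2024). Standard errors for panel data models with unknown clusters. *Journal of Econometrics*, 240.

Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica*, 74:1133–1150.

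Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics*, 36:2577–2604.

Brillinger, D. R. (1981). *Time Series: Data Analysis and Theory*. Holden-Day.

Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics*, 38:100–145.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39:1012–1041.

Davydov, Y. A. (1968). Convergence of distributions generated by stationary stochastic processes. *Theory of Probability and Its Applications*, 13:691–696.

Driscoll, J. C. and Kraay, A. C. (1998). Consistent covariance matrix estimation with spatially dependent panel data. *Review of Economics and Statistics*, 80:549–560.

Fama, E. F. and MacBeth, J. D. (1973). Risk, return, and equilibrium: empirical tests. *Journal of Political Economy*, 81:607–636.

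Fan, J., Liao, Y., and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society B*, 75:603–680.

Finner, H. (1992). A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability*, 20:1893–1901.

Gagliardini, P., Ossola, E., and Scaillet, O. (2016). Time-varying risk premium in large cross-sectional equity data sets. *Econometrica*, 84:985–1046.

Gonçalves, S. and Perron, B. (2020). Bootstrapping factor models with cross sectional dependence. *Journal of Econometrics*, 218:476–495.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. *Journal of the Royal Statistical Society B*, 70:461–493.

Kaddoura, Y. (2026). Interactive effects with a fixed number of units: identification and estimation. arXiv:2612.21985.

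Kojevnikov, D. and Song, K. (2023). Some impossibility results for inference with cluster dependence with large clusters. *Journal of Econometrics*, 237.

Kotekal, S. and Gao, C. (2025). Optimal estimation of the null distribution in large-scale inference. *IEEE Transactions on Information Theory*, 71.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113:221–253.

Leung, M. P. (2022). Dependence-robust inference using resampled statistics. *Journal of Applied Econometrics*, 37:270–285.

Saulis, L. and Statulevičius, V. A. (1991). *Limit Theorems for Large Deviations*. Kluwer.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12:389–434.

Zhu, Y. (2017). High-dimensional panel data with time heterogeneity: estimation and inference. Working paper, University of California, San Diego.
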